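# Consistency of Shrinkage Meta-Learning from One Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning with a Gaussian shrinkage prior lets the data decide how far each part of a model should adapt to a new task. For this to be reliable, the learned prior should approach the true one as tasks accumulate. Chen et al. (2020) proved that it does for their two estimators, σ-iMAML and σ-Reptile, in a hierarchical normal model. However, their proof eliminates a variable between two coupled nonlinear equations and treats the estimators separately. Here, we give one short proof for both. In each method, the equation for the prior mean turns the equation for the prior variance into the vanishing of a sample covariance. This covariance does not involve the prior mean and is linear in the shrinkage weight, so the law of large numbers finishes the proof. The same argument gives existence, uniqueness and almost sure convergence, and shows that the two methods return exactly the same variance estimate.

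## 1 Introduction

A learner with few observations per task can still benefit from having many tasks. One way is to shrink each task's parameters towards a shared center $\phi$, by an amount set by a prior variance $\sigma^2$. Chen et al. [1] learn one such variance per module of a network and use it to identify the modules that need adapting.

Estimating $\sigma^2$ takes care, because maximizing the joint density drives it to zero. Chen et al. therefore fit it on validation data, using extensions of implicit MAML [2] and Reptile [3]. Their paper labels no statement as a theorem. Its main mathematical result is that both estimators are consistent in a hierarchical normal model [1, Appendix A.2, Propositions 1–3].

For σ-iMAML, their proof solves for $\sigma^2$ as a rational function of $\phi$, solves for $\phi$ as a function of $\sigma^2$, eliminates $\sigma^2$, takes a limit, and substitutes back. Two further propositions handle σ-Reptile.

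In this paper, we avoid both the elimination and the separate treatment. In both methods, the variance equation says that a product $RU$ averages to zero over tasks. The mean equation says that one of its factors averages to zero: $R$ for σ-iMAML and $U$ for σ-Reptile. Either way, $R$ and $U$ have zero sample covariance. Since $\phi$ only shifts $R$ and $U$ by constants, it drops out.

In summary, we prove the three propositions together, under the same assumptions and with a stronger conclusion. The only outside result used is the strong law of large numbers. Appendix A also proves the negative results of [1] on joint maximization.

### 1.1 Related Work

The connection between shrinkage and regression is classical. Stigler [4] explains shrinkage estimators as regressions of parameters on observations. Substituting a held-out observation for the unknown parameter goes back at least to Krutchkoff [5]. Closest to this paper, Coey and Cunningham [6] shrink by regressing one split of an experiment on another, and Ignatiadis et al. [7] develop this approach and bound its risk. The regression slope that appears below is therefore a known estimator. Likewise, our covariance step is the familiar fact that fitting an intercept and centering the regressor give the same slope, the simplest case of the result of Frisch and Waugh [8]. Our contribution is to recognize σ-iMAML and σ-Reptile as these two ways of computing one slope, and to use this to shorten the consistency proof.

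Other analyses of meta-learning study a learned center with the regularization strength as a hyperparameter [9, 10], prove risk bounds when the task covariance is known [11], or estimate that covariance in high-dimensional regression [12]. For the two estimators considered here, the only earlier consistency proof we know is that of [1].

## 2 The Hierarchical Normal Model

We work in the setting of [1, Example 1].

**Example 1 (Univariate normal).** Fix integers $N,K\ge1$. Independently for each task $t$, draw $\theta_t\sim\mathcal N(\phi_*,\sigma_*^2)$, where $\sigma_*\ge 0$. Given $\theta_t$, draw $N$ training and $K$ validation observations independently from $\mathcal N(\theta_t,1)$. Let $X_t$ and $Y_t$ be the training and validation means.

For quantities indexed by the first $T$ tasks, write

$$
\langle A\rangle=\frac1T\sum_{t=1}^T A_t,\qquad
\operatorname{cov}(A,B)=\langle AB\rangle-\langle A\rangle\langle B\rangle .
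$$

The sample covariance is bilinear, and is unchanged when a constant is added to either argument. Set $V=\operatorname{cov}(X,X)$ and $C=\operatorname{cov}(X,Y)$.

Up to terms that contain no parameters, the training loss (including the prior) and the validation loss are

$$
\ell_t^{\rm train}(\theta,\phi,\sigma^2)=\frac12\log\sigma^2+\frac{(\theta-\phi)^2}{2\sigma^2}+\frac N2(\theta-X_t)^2,
\qquad
\ell_t^{\rm val}(\theta)=\frac K2(\theta-Y_t)^2 .
$$

Task adaptation minimizes the training loss over $\theta$. Completing the square gives the maximum a posteriori (MAP) estimate

$$
\hat\theta_t=\phi+b\,(X_t-\phi),\qquad b=\frac{N\sigma^2}{1+N\sigma^2},
\tag{1}
$$

and the minimum value

$$
\ell_t^{\rm train}(\hat\theta_t,\phi,\sigma^2)=\frac12\log\sigma^2+\frac{(X_t-\phi)^2}{2(\sigma^2+1/N)} .
\tag{2}
$$

We denote the validation residual and the offset from the center by

$$
R_t=\hat\theta_t-Y_t=bX_t-Y_t+(1-b)\phi,\qquad U_t=X_t-\phi .
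\tag{3}
$$

## 3 Meta-Learning as Moment Equations

The obvious way to estimate $(\phi,\sigma^2)$ is to minimize $\ell_{\rm joint}=\sum_t\ell_t^{\rm train}(\theta_t,\phi,\sigma^2)$ over all its arguments. This fails because $\ell_{\rm joint}$ is unbounded below (Appendix A.1). The next two subsections write out the two alternatives proposed in [1].

### 3.1 Estimating both parameters on validation data

The σ-iMAML estimate is a stationary point of the average validation loss

$$
L(\phi,\sigma^2)=\frac1T\sum_{t=1}^T\ell_t^{\rm val}(\hat\theta_t)=\frac K2\langle R^2\rangle .
$$

Chen et al. obtain its gradient by implicit differentiation. We can read the same gradient off (3), using $db/d\sigma^2=N(1-b)^2$:

$$
\partial_{\sigma^2}L=KN(1-b)^2\langle RU\rangle,\qquad
\partial_\phi L=K(1-b)\langle R\rangle .
\tag{4}
$$

Since $b\neq1$, stationarity means $\langle RU\rangle=0$ and $\langle R\rangle=0$.

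### 3.2 Estimating the center on training data

For each $\sigma^2>0$, σ-Reptile chooses $(\theta_{1:T},\phi)$ to minimize $\ell_{\rm joint}$. By (2), this $\phi$ minimizes $\langle U^2\rangle$, which means $\langle U\rangle=0$. The variance is then a root of $\partial_{\sigma^2}L$, the derivative being taken with $\phi$ held fixed. By (4), this again means $\langle RU\rangle=0$.

| Method | Variance equation | Mean equation |
|---|---|---|
| σ-iMAML | $\langle RU\rangle=0$ | $\langle R\rangle=0$ |
| σ-Reptile | $\langle RU\rangle=0$ | $\langle U\rangle=0$ |

*Table 1: The two methods differ only in which factor is centered.*

For finite $T$, these equations need not have a root with $\sigma^2>0$. The formulas in [1] impose no sign constraint, and we likewise allow every real $\sigma^2\ne-1/N$ in (1) and Table 1. These values correspond bijectively to the values $b\ne1$, through

$$
\sigma^2=\frac{b}{N(1-b)} .
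\tag{5}
$$

## 4 Analysis

### 4.1 Consistency of both estimators

We now solve the two systems at once.

**Proposition 1 (Consistency).** *In Example 1, the following holds almost surely. For all sufficiently large $T$, each system in Table 1 has exactly one solution $(\hat\phi,\hat\sigma^2)$, and the two solutions have the same $\hat\sigma^2$. For both methods, as $T\to\infty$,*

$$
\hat\phi\to\phi_*,\qquad \hat\sigma^2\to\sigma_*^2 .
$$

*In particular, if $\sigma_*>0$ then $\hat\sigma^2$ is eventually positive.*

*Proof.* Under either mean equation, $\langle R\rangle\langle U\rangle=0$. Dropping the additive constants in (3) then gives

$$
\langle RU\rangle=\operatorname{cov}(R,U)=\operatorname{cov}(bX-Y,\,X)=bV-C .
$$

The two systems are therefore equivalent to

$$
bV=C,\qquad
\phi=\begin{cases}
\dfrac{\langle Y\rangle-b\langle X\rangle}{1-b}&(\sigma\text{-iMAML}),\\[2mm]
\langle X\rangle&(\sigma\text{-Reptile}).
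\end{cases}
\tag{6}
$$

The errors $X_t-\theta_t$ and $Y_t-\theta_t$ have mean zero and variances $1/N$ and $1/K$. They are independent of each other and of $\theta_t$. The strong law of large numbers, applied to $X_t$, $Y_t$, $X_tY_t$ and $X_t^2$, thus gives almost surely

$$
\langle X\rangle,\langle Y\rangle\to\phi_*,\qquad C\to\sigma_*^2,\qquad V\to\sigma_*^2+1/N .
\tag{7}
$$

So eventually $V>0$, and the only root of $bV=C$ satisfies

$$
b=\frac CV\to\frac{N\sigma_*^2}{1+N\sigma_*^2}<1 .
$$

For large $T$, equations (5) and (6) therefore determine exactly one solution for each method. Passing to the limit in them gives $\hat\sigma^2\to\sigma_*^2$ and $\hat\phi\to\phi_*$. ∎

Almost sure convergence implies convergence in probability, so the σ-iMAML case is Proposition 1 of [1] and the σ-Reptile case is their Proposition 3. Their Proposition 2 says that, for any fixed $\sigma^2>0$, the MAP center equals $\langle X\rangle$ and is consistent. This is the equation $\langle U\rangle=0$ together with (7).

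### 4.2 Discussion

**The common estimate.** By (5) and (6), both methods return

$$
\hat\sigma^2=\frac{C}{N(V-C)}
$$

on every data set with $V>0$ and $V\neq C$. The numerator estimates the variance shared by the training and validation means, which is $\sigma_*^2$. The denominator estimates the noise variance of one observation, which is $1$. The estimate is positive exactly when $0<C<V$.

**Non-normal data.** The distribution of the data enters only through (7). With the same losses, the proof therefore applies to any i.i.d. square-integrable pairs $(X_t,Y_t)$ with common mean $\phi_*$, covariance $\sigma_*^2$, and $\operatorname{Var}X_t=\sigma_*^2+1/N$.

**Several modules.** Suppose that module $m$ has dimension $D_m$ and prior $\mathcal N(\boldsymbol\phi_{*,m},\sigma_{*,m}^2\mathbf I)$, and that observations are $\mathcal N(\boldsymbol\theta_t,\mathbf I)$. The losses then split into sums over modules. Within a module, read each product of two vectors as an inner product. Table 1 and (6) are unchanged, while the limits of $C$ and $V$ are both multiplied by $D_m$. This factor cancels in $C/V$, so Proposition 1 holds for every module.

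## 5 Conclusions

In the hierarchical normal model, σ-iMAML and σ-Reptile both compute the regression slope of validation means on training means. One covariance identity shows this for both methods, and their consistency follows from the convergence of four sample averages. Like the original result, ours concerns exact solutions of the estimating equations in this model. It makes no claim about stochastic meta-training of neural networks.

## Broader Impact

This work shortens the proof of an existing guarantee and introduces no new algorithm. The closed form for $\hat\sigma^2$ may serve as a test case for implementations of the two methods.

## Appendix

This appendix proves the negative results of [1] for completeness: their Lemma 1 in Appendix A.1, and their Proposition 4 and Corollary 1 in Appendix A.2. The proof of Proposition 1 uses none of them.

## A Failure of Joint Estimation

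### A.1 Unboundedness of the joint density

This result holds for any likelihood and any number of modules. The argument is that of [1], and we claim no simplification of it.

**Lemma 1.** *Give module $m$, of dimension $D_m$, the prior $\mathcal N(\boldsymbol\phi_m,\sigma_m^2\mathbf I)$. Suppose each task's data $\mathcal D_t$ satisfy $p(\mathcal D_t\mid\boldsymbol\phi)>0$. At $\boldsymbol\theta_1=\dots=\boldsymbol\theta_T=\boldsymbol\phi$, the joint log-density tends to $+\infty$ as all $\sigma_m^2\to0^+$.*

*Proof.* At this point the log-density equals $-\frac T2\sum_m D_m\log(2\pi\sigma_m^2)+\sum_t\log p(\mathcal D_t\mid\boldsymbol\phi)$. The first term tends to $+\infty$ and the second is constant. ∎

### A.2 Local descent on the joint loss

We return to Example 1. Let $g(v)$ be the minimum of $\ell_{\rm joint}$ over $(\theta_{1:T},\phi)$ at $\sigma^2=v>0$. Since [1] specifies no step size, we read gradient descent as the flow $\dot v=-g'(v)$, run on its maximal interval of existence.

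**Proposition 2 (Descent on the joint loss).** *If $V<4/N$, the flow tends to $0$ from every starting point. If $V\ge4/N$, set*

$$
v_\pm=\tfrac12\Big(V-\tfrac2N\pm\sqrt{V\big(V-\tfrac4N\big)}\Big).
$$

*The flow then tends to $0$ from starting points below $v_-$, and to $v_+$ from starting points above $v_-$. When $V>4/N$, the point $v_+$ is a local minimum of $g$.*

**Corollary 1.** *Almost surely, if $\sigma_*^2<3/N$ then $V<4/N$ for all large $T$. If $\sigma_*^2>3/N$, then $V>4/N$ for all large $T$, and*

$$
v_\pm\to\tfrac12\Big(\sigma_*^2-\tfrac1N\pm\sqrt{\big(\sigma_*^2+\tfrac1N\big)\big(\sigma_*^2-\tfrac3N\big)}\Big).
$$

*Proofs of Proposition 2 and Corollary 1.* Summing (2) at $\phi=\langle X\rangle$ gives

$$
g(v)=\frac T2\Big(\log v+\frac{V}{v+1/N}\Big).
$$

Hence $g'(v)$ has the sign of

$$
q(v)=\Big(v+\frac1N\Big)^2-Vv=\Big(v-\frac1N\Big)^2+\Big(\frac4N-V\Big)v .
$$

If $V<4/N$, then $q>0$ on $(0,\infty)$. Otherwise $q$ has the positive roots $v_\pm$, and is negative strictly between them and positive outside $[v_-,v_+]$.

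On each maximal interval where $q\neq0$, the flow moves monotonically, downwards if $q>0$ and upwards if $q<0$. It cannot cross a zero of $g'$, and it cannot converge to a positive point where $g'\ne0$. It therefore tends to the corresponding endpoint of that interval. When $V>4/N$, the derivative $g'$ changes from negative to positive at $v_+$, so $v_+$ is a local minimum. This proves the proposition. The corollary follows from $V\to\sigma_*^2+1/N$ in (7). ∎
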